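# Exact Minimum Prototype Sets of Proximity Catch Digraphs in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of finding exact minimum dominating sets of proportional-edge proximity catch digraphs (PE-PCDs), which are the prototype sets of PE-PCD classifiers. For $n$ target and $m$ non-target points in $\mathbb R^d$, the running time obtained by Manukyan and Ceyhan contains the term $2^dm^{\lceil d/2\rceil}$. We give an exact algorithm whose running time is $(n+m)m+2^dn$, up to a factor polynomial in $d$ and the bit length of the coordinates. In every fixed dimension it can be made subquadratic. We also prove that the problem is NP-hard for every expansion parameter $r\ge1$, and that its optimal exponential base in $d$ equals that of the hitting set problem. For random data the exponential dependence disappears. Fix $r>1$, draw the target class from a mixture of a fixed number of log-concave densities, and let the non-target class be arbitrary. Then the algorithm needs at most $m+2n$ linear programs and an expected $(m+n^{1+\varepsilon})d^{O(1)}$ further operations. The reason is that the known bound of $d+1$ prototypes per Delaunay cell can be replaced, in expectation, by a constant independent of $d$ and $n$.

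*Keywords:* Class cover problem, Delaunay tessellation, Domination, Hitting set, Log-concave distribution, Prototype selection

## 1 Introduction

A prototype-based classifier keeps a small part of the training data and attaches a region of influence to each point it keeps. Choosing the fewest prototypes whose regions cover a class is a set covering problem, and it is usually solved only approximately (Cannon and Cowen, 2004; Bien and Tibshirani, 2011). Priebe et al. (2001) expressed covering by balls as domination in class cover catch digraphs. Ceyhan and Priebe (2005) replaced the balls with simplices that lie in the Delaunay cells of the other class, which gives the *proportional-edge proximity catch digraphs* (PE-PCDs).

Ceyhan and Priebe (2007) found the limiting distribution of the domination number of these digraphs for uniform data in a triangle. They also showed that the domination number of a fixed cell tends to one if, with positive probability, a proximity region fills the cell. These results hold the dimension and the distribution fixed while the sample grows.

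The work closest to ours is that of Manukyan and Ceyhan (2017; journal version 2020), who extended PE-PCDs to all of $\mathbb R^d$ and built classifiers from their minimum dominating sets (MDSs). They showed that $d+1$ local extremum points dominate each Delaunay cell. Their Theorem 3.3.4 states that, with $m$ non-target points, an exact MDS has size $O(dm^{\lceil d/2\rceil})$ and is found in time

$$O\big(d^km^2+2^dm^{\lceil d/2\rceil}\big)\tag{1}$$

for some $k>1$. The dependence on the number $n$ of target points is not displayed. To our knowledge, (1) is the best bound so far.

We improve this theorem for both arbitrary and random data. For arbitrary data, we remove $d$ from the exponent of the sample size (Theorem 3.2.1). For example, when $d=10$ and $n=m$, the order $m^5$ in (1) becomes $m^{5/3+\varepsilon}$. This step uses the known fact that a single Delaunay cell can be found by linear programming (Rajan, 1994; Chang et al., 2020). We then prove that the remaining factor $2^d$ cannot be made polynomial unless P = NP, and that its base can be lowered if and only if the same can be done for the hitting set problem (Theorem 3.3.1).

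Our main results concern a target class drawn from a mixture of $K$ log-concave densities. This covers Gaussian mixtures with arbitrary nonsingular covariances, as well as the uniform distributions in the simulations of Manukyan and Ceyhan. Put $\rho=r/(r-1)$, where $r>1$ is the expansion parameter. We show that the expected number of prototypes in a cell is $O(K\rho\log^2(2\rho))$ for all $n$ and $d$, which is sharp up to the logarithmic factor (Theorem 4.1.1 and Proposition 4.1.2). From this we deduce that the expected cost of the exact algorithm is polynomial in the sample sizes *and* the dimension (Theorem 4.2.1).

Section 2 collects the geometric and probabilistic tools. Section 3 treats arbitrary data and Section 4 treats random data. Section 5 discusses the results, and one longer proof is given in the Appendix.

## 2 Tessellations, Log-Concavity and Other Auxiliary Tools

Let $\mathcal X_j\subset\mathbb R^d$ be the target class and $\mathcal X_{1-j}$ the non-target class, of sizes $n$ and $m\ge d+1$. The Delaunay cells of $\mathcal X_{1-j}$ partition its convex hull $C_H$. Let $C_M$ be the mean of the non-target points on the boundary of $C_H$. The *outer simplex* of a facet $\mathcal F$ of $C_H$ is

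$$\mathscr F=\{C_M+\lambda(z-C_M):z\in\mathcal F,\ \lambda\ge1\}.$$

We make the usual general position assumptions.

- **G1.** No $d+1$ non-target points lie on a hyperplane, and no $d+2$ lie on a sphere.
- **G2.** Each target point is interior to a Delaunay cell or to an outer simplex.

A region is *occupied* if it contains a target point. Let $\kappa$ and $\kappa'$ be the numbers of occupied Delaunay cells and occupied outer simplices. Then $\kappa+\kappa'\le n$, and $\kappa+\kappa'=O(m^{\lceil d/2\rceil})$ by the upper bound theorem (see Seidel, 1995).

### 2.1 Locating Points in the Tessellation

For $c$ interior to $C_H$ and $x\in\mathbb R^d$, consider the linear programs

$$g_c(x)=\max_a\{\langle a,x-c\rangle:\ \langle a,\mathsf y-c\rangle\le1\text{ for all }\mathsf y\in\mathcal X_{1-j}\},\tag{2}$$

$$\max_{a,a_0}\{\langle a,x\rangle+a_0:\ \langle a,\mathsf y\rangle+a_0\le\|\mathsf y\|^2\text{ for all }\mathsf y\in\mathcal X_{1-j}\}.\tag{3}$$

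The function $g_c$ is the gauge of $C_H$ about $c$. It is less than one in the interior, equal to one on the boundary, and greater than one outside. Write $g=g_{C_M}$. Part (a) below is the classical lifting argument, and part (b) is its counterpart for outer simplices.

**Proposition 2.1.1.** *Assume G1.*

*(a) If $x$ is interior to a Delaunay cell, then (3) has a unique optimizer, whose tight constraints are exactly the vertices of that cell.*

*(b) If $x$ is interior to the outer simplex of $\mathcal F$, then (2) with $c=C_M$ has a unique optimizer $a_{\mathcal F}$, whose tight constraints are exactly the vertices of $\mathcal F$. The distance from $x$ to the hyperplane of $\mathcal F$ is $(g(x)-1)/\|a_{\mathcal F}\|$.*

**Proof:** (a) Write $x=\sum_iw_i\mathsf y_i$ as a convex combination of the vertices of the cell, with all $w_i>0$. A feasible affine function has value at most $\sum_iw_i\|\mathsf y_i\|^2$ at $x$, with equality if and only if it is tight at all $d+1$ vertices. The only affine function tight at these vertices is $z\mapsto\|z\|^2-\|z-o\|^2+R^2$, where $o$ and $R$ are the circumcenter and circumradius. By the empty sphere property and G1, it satisfies all other constraints strictly.

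(b) Write $x-c=\sum_{i=1}^d\lambda_i(\mathsf y_i-c)$ over the vertices of $\mathcal F$, with all $\lambda_i>0$. A feasible $a$ has value at most $\sum_i\lambda_i$, with equality if and only if $\langle a,z-c\rangle=1$ is the hyperplane of $\mathcal F$. This hyperplane supports $C_H$ and, by G1, contains no other non-target point. The distance formula follows from its equation. ∎

We use two known results on linear programs with $m$ constraints in $D$ variables.

- **L1** (Grötschel et al., 1988, Theorem 6.4.9). If the objective and each constraint have encoding length at most $\ell$, the ellipsoid method finds an exact optimizer with $\operatorname{poly}(D,\ell)$ work and separation calls. Separating by a scan of the constraints gives total time $m\operatorname{poly}(D,\ell)$.
- **L2** (Matoušek, 1993). Fix $D\ge4$ and $\varepsilon>0$. Let $h=\lfloor D/2\rfloor$ and $m\le M\le m^h$. After $O(M^{1+\varepsilon})$ arithmetic operations of preprocessing on the constraints, any linear objective can be optimized in $O(m^{1+\varepsilon}M^{-1/h})$ operations.

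### 2.2 Barycentric Coordinates of Log-Concave Distributions

Barycentric coordinates identify the interior of a Delaunay cell with

$$\Delta=\Big\{w\in(0,1)^{d+1}:\ \sum_iw_i=1\Big\}.$$

We call a distribution *log-concave* if it has a log-concave density. A *$K$-mixture* is a mixture of at most $K$ log-concave distributions. Both classes are preserved by affine bijections and by conditioning on a convex set of positive probability. By Prékopa (1971), a log-concave $\nu$ satisfies

$$\nu\Big(\sum_s\lambda_sA_s\Big)\ge\prod_s\nu(A_s)^{\lambda_s}\tag{4}$$

for convex sets $A_s$ and positive weights $\lambda_s$ with sum one.

**Proposition 2.2.1.** *Let $\nu$ be log-concave on $\Delta$ with mean $(b_1,\dots,b_{d+1})$. For all $\beta,\Lambda>0$,*

$$\nu\{w:\ w_i>\beta/2+\Lambda b_i\text{ for some }i\}\le2e^{-\Lambda}/\beta.$$

**Proof:** Let $S(x)=\nu(w_i>x)$. We first recall the classical estimate $S(x)\le e^{1-x/b_i}$ for $x>0$. The function $S$ is log-concave by (4), and $S(0)=1$. If $S(x)=e^{-u}$ with $0<u<\infty$, then

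$$b_i\ge\int_0^xe^{-uy/x}\,dy=x\,\frac{1-e^{-u}}u\ge\frac x{1+u},$$

which gives the estimate. The cases $S(x)\in\{0,1\}$ are immediate.

Since $e^{1-y}\le1/y$ for $y>0$, we obtain $S(\beta/2+\Lambda b_i)\le2b_ie^{-\Lambda}/\beta$. Now sum over $i$ and use $\sum_ib_i=1$. ∎

## 3 Proximity Catch Digraphs of Arbitrary Data Sets

### 3.1 Proportional-Edge Proximity Maps and Hitting Sets

We recall the definitions of Manukyan and Ceyhan (2017) in barycentric form. For $x$ interior to a Delaunay cell $\mathfrak S$, let $v(x)$ be the index of its largest barycentric coordinate, with ties going to the smallest index. The *vertex regions* are $R_i=\{x:v(x)=i\}$. For $r\ge1$, the proximity region of $x$ is

$$\mathcal N(x)=\{z\in\mathfrak S^o:\ 1-w_{v(x)}(z)<r\,(1-w_{v(x)}(x))\}.$$

For $x$ interior to an outer simplex $\mathscr F$, it is

$$\mathcal N(x)=\{z\in\mathscr F^o:\ g(z)-1<r\,(g(x)-1)\}.$$

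The PE-PCD has vertex set $\mathcal X_j$, and $x$ *dominates* itself and the target points in $\mathcal N(x)$. The *domination number* $\gamma$ is the size of an MDS. No arc leaves a cell or an outer simplex, so these can be treated separately.

The *local extremum point* $x_{[i]}$ of an occupied vertex region $R_i$ minimizes $w_i$ over the target points in $R_i$. That of an occupied outer simplex maximizes $g$. Since proximity regions are open, the case $r=1$ needs one more assumption.

- **G3.** If $r=1$, all local extremum points are unique.

An occupied outer simplex is then dominated by its local extremum point. In a Delaunay cell, let $I^*$ be the set of indices of the occupied vertex regions. Put $t_i=w_i(x_{[i]})$ for $i\in I^*$ and $t_i=1$ otherwise, and define

$$\tau_i=1-r(1-t_i),\qquad\Gamma(x)=\{v(x)\}\cup\{i:\ w_i(x)>\tau_i\}.$$

For each target point $x$ of the cell, $\Gamma(x)\subseteq I^*$. A *hitting set* of a family of sets is a set that meets every member.

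**Proposition 3.1.1.** *If $I$ is a minimum hitting set of the sets $\Gamma(x)$ of a Delaunay cell, then $\{x_{[i]}:i\in I\}$ is an MDS of that cell. Conversely, if $S$ is an MDS of the cell, then $v(S)$ is a minimum hitting set.*

**Proof:** Suppose $v(x)=i$ and $x\ne x_{[i]}$. Then $w_i(x)\ge t_i>\tau_i$ when $r>1$, and $w_i(x)>t_i=\tau_i$ when $r=1$. It follows that, for every target point $x$ of the cell, $x_{[i]}$ dominates $x$ if and only if $i\in\Gamma(x)$.

Moreover, $\mathcal N(x)\subseteq\mathcal N(x_{[v(x)]})$. Hence any member $x$ of a dominating set can be replaced by $x_{[v(x)]}$, and both claims follow. ∎

### 3.2 Minimum Dominating Sets

Algorithm 1 constructs only the occupied part of the tessellation.

> **Algorithm 1.** An exact MDS of the PE-PCD.
>
> **Input:** $\mathcal X_j$, $\mathcal X_{1-j}$ and $r$. **Output:** an MDS $S_j$.
>
> 1. Let $c$ be the mean of $\mathcal X_{1-j}$. Find the non-target points with $g_c(\mathsf y)=1$, and compute their mean $C_M$.
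> 2. For each target point $x$, solve (2) with $c=C_M$. If $g(x)<1$, also solve (3). Label $x$ by the tight constraints of the last program solved, and group the points by label.
> 3. Put the local extremum point of each occupied outer simplex in $S_j$.
> 4. In each occupied Delaunay cell, compute the sets $\Gamma(x)$. Alternate the operations of the two searches below until one finds a minimum hitting set $I$, and put $\{x_{[i]}:i\in I\}$ in $S_j$.
>    - *Search A:* Test the subsets of $I^*$ in order of increasing size.
>    - *Search B:* In a table of all subsets of $I^*$, mark the sets $\Gamma(x)$. Propagate the marks to supersets, one index at a time. Return the complement in $I^*$ of a largest unmarked set.

**Theorem 3.2.1.** *Under G1–G3, Algorithm 1 returns an exact MDS.*

*(a) Suppose the coordinates are integers and $r$ is rational, each with at most $L$ bits, where $L\ge\log_2(n+m)$. Then the algorithm runs in deterministic time*

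$$\big((n+m)m+2^d\kappa\big)\operatorname{poly}(d,L),\qquad\text{where }\kappa\le n.$$

*(b) For fixed $d\ge3$ and $\varepsilon>0$, it can be implemented with*

$$O\big((n+m)^{2-2/(\lceil d/2\rceil+1)+\varepsilon}\big)$$

*arithmetic operations.*

**Proof:** Steps 1 and 2 are correct by the properties of the gauge and Proposition 2.1.1. In Search B, a set is unmarked exactly when it contains no $\Gamma(x)$, that is, when its complement is a hitting set. Thus Proposition 3.1.1 shows that the output is an MDS.

(a) There are at most $m+2n$ linear programs, each of cost $m\operatorname{poly}(d,L)$ by L1. Sorting the labels and computing all barycentric coordinates and sets $\Gamma(x)$ takes time $n\operatorname{poly}(d,L)$. Apart from placing the initial marks, Search B makes $O(d2^d)$ table operations per occupied cell. Alternating with Search A at most doubles the cost.

(b) Put $N=n+m$ and $h=\lceil d/2\rceil$. Only three feasible regions occur among the linear programs. We regard each as a polyhedron in $\mathbb R^{d+1}$ by adding a dummy variable to (2). Apply L2 with $M=\min\{m^h,N^{2h/(h+1)}\}$. Since $mM^{-1/h}\le N^{1-2/(h+1)}$, the preprocessing and all queries cost $O(N^{2-2/(h+1)+2\varepsilon})$. For fixed $d$, the other steps cost $O(N\log N)$. Replacing $\varepsilon$ by $\varepsilon/2$ finishes the proof. ∎

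### 3.3 Dependence on the Dimension

One might hope that geometry restricts the families $\{\Gamma(x)\}$ enough to make Step 4 easy. In fact, every hitting set instance occurs, already in a single cell.

**Theorem 3.3.1.** *Fix a rational $r\ge1$. Given a family $\mathcal H$ of non-empty subsets of $\{1,\dots,k\}$, one can construct in polynomial time a data set satisfying G1–G3, with $d=k+1$, $m=d+1$ and $n=|\mathcal H|+k+1$, whose domination number is one more than the minimum size of a hitting set of $\mathcal H$. Consequently:*

*(a) Finding an MDS of a PE-PCD is NP-hard when $d$ is part of the input.*

*(b) For each $\alpha>1$, MDSs can be found in time $\alpha^d$ times a polynomial in the input length if and only if minimum hitting sets on $k$ elements can be found in time $\alpha^k$ times a polynomial in the input length.*

**Proof:** Let the non-target class consist of the origin and the $d$ unit vectors. Put

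$$\tau=\frac1{1+rd},\qquad t=1-d\tau,\qquad\eta=\frac\tau{5r^2d}.$$

Then $1-r(1-t)=\tau$ and $t-\tau=(r-1)d\tau\ge0$.

Let $p\le d$, and let $u\in[0,5r^2]^d$ have $u_p$ as its strictly largest entry. Define $x(p,u)$ by the barycentric coordinates

$$w_p=t+\eta u_p,\qquad w_i=\tau+\eta u_i\quad(i\le d,\ i\ne p),\qquad w_{d+1}=\tau-\eta\sum_{i\le d}u_i.$$

These are positive and sum to one, and $w_p$ is strictly the largest. So $x(p,u)\in R_p$. The target class consists of the following points, where unspecified entries of $u$ are zero.

- The point $z=x(d,u)$ with $u_d=1$.
- For each $i\le k$, the point $s_i=x(i,u)$ with $u_i=3r$ and $u_d=2r$.
- For each $G\in\mathcal H$, the point $x_G=x(p,u)$ with $p=\min G$, $u_p=5r^2$, and $u_i=4r^2$ for $i\in G\setminus\{p\}$.

The region $R_{d+1}$ is unoccupied, and $z$ is the only target point in $R_d$. Since $3r<5r^2$, the unique local extremum point of $R_i$ is $s_i$ for $i\le k$. Therefore

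$$\tau_d=\tau+r\eta,\qquad\tau_i=\tau+3r^2\eta\quad(i\le k).$$

Comparing the coordinates with these thresholds gives

$$\Gamma(z)=\{d\},\qquad\Gamma(s_i)=\{i,d\},\qquad\Gamma(x_G)=G.$$

The minimum hitting sets of this family are exactly the minimum hitting sets of $\mathcal H$ with $d$ adjoined. Proposition 3.1.1 gives the domination number and recovers a minimum hitting set from any MDS. The coordinates have a common denominator polynomial in $d$, so they can be scaled to integers.

Part (a) follows because the hitting set problem is NP-hard (Karp, 1972). The construction also proves the "only if" direction of (b). For the converse, use the assumed hitting set algorithm in Step 4, which has at most $n$ instances on at most $d+1$ elements each. All other steps take polynomial time. ∎

## 4 Proximity Catch Digraphs of Random Data Sets

From now on $r>1$. Put $\beta=1-1/r$ and $\rho=1/\beta$, so that

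$$t_i=\tau_i+\beta(1-\tau_i),\qquad\tau_i>0\iff t_i>\beta.\tag{5}$$

Constants implied by $O(\cdot)$ in this section are absolute.

### 4.1 The Domination Number in a Delaunay Cell

For a vector $t\in(0,1]^{d+1}$ and a set $I$ of indices, define the convex sets

$$U_I=\{w\in\Delta:\ w_i\le\tau_i\text{ for }i\in I\},$$

$$B_I=\{w\in\Delta:\ w_i<t_i\text{ for }i\in I,\ \ w_i\le\beta\text{ for }i\notin I\}.$$

When $t$ comes from a sample, $U_I$ is the part of the cell not covered by the local extremum points indexed by $I$. We will see that $B_I$ contains no sample point unless $\gamma=1$. Our plan is to find a small $I$ for which $U_I\setminus B_I$ has much less mass than $B_I$. The emptiness of $B_I$ then makes it unlikely that many points are left uncovered.

A *reading rule* is a deterministic, measurable procedure that reads entries of $t$ one at a time. Its choice of the next index, and its decision to stop, depend on $t$ only through the values already read.

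Let $H_q=1+\frac12+\dots+\frac1q$. For $\theta\ge2$, put $\Lambda=\ln(4\theta\rho)$, and let $q(\theta)$ be the least positive integer $q$ with

$$q>2\rho\Lambda H_q.\tag{6}$$

Then $q(\theta)=O(\rho\Lambda\log(\rho\Lambda))$.

**Proposition 4.1.1.** *For every log-concave $\nu$ on $\Delta$ and every $\theta\ge2$, there is a reading rule which, for each $t\in(0,1]^{d+1}$, reads a set $I$ of at most $2q(\theta)$ indices such that*

$$(2\theta-1)\,\nu(U_I\setminus B_I)\le\nu(B_I).$$

The proof is in the Appendix. The rule is used only in the analysis, so Algorithm 1 needs no knowledge of the distribution.

The last step of the next proof compares the sample with a random half of itself. This device comes from the random sampling arguments of Clarkson and Shor (1989) and Chazelle and Friedman (1990).

**Theorem 4.1.1.** *Let $Z_1,\dots,Z_n$ be i.i.d. from a $K$-mixture $\mu$ on a $d$-simplex, and let $\gamma$ be the domination number of their PE-PCD. For all $n$, $d$ and $\theta\ge2$,*

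$$\mathbf E\,\theta^\gamma\le2\,(2\theta)^{2Kq(\theta)}.$$

*In particular, $\mathbf E\gamma\le4Kq(2)+1=O(K\rho\log^2(2\rho))$.*

**Proof:** Put $Q=2Kq(\theta)$. Run the rules of Proposition 4.1.1 for the components $\nu_l$ of $\mu$, one after another. Let $I_l$ be the set read by the $l$th rule, and let $I=\bigcup_lI_l$. This is again a reading rule, and $|I|\le Q$. We claim that, for every $t$,

$$(\theta-1)\,\mu(U_I\setminus B_I)\le\tfrac12\mu(B_I).\tag{7}$$

If $t_i\le\beta$ for some $i\in I$, then $U_I$ is empty by (5). Otherwise $U_I\subseteq U_{I_l}$ and $B_{I_l}\subseteq B_I$, so $(2\theta-1)\nu_l(U_I\setminus B_I)\le\nu_l(B_I)$ for each $l$. Averaging with the mixture weights gives (7).

For $T\subseteq\{1,\dots,n\}$, apply this rule to the vector $t$ of the subsample $(Z_a)_{a\in T}$. Write $U(T)=U_I$ and $B(T)=B_I$ for the resulting sets, and put

$$V(T)=\bigcup_{i\in I}\{w\in R_i:\ w_i<t_i\}.$$

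Let $\Phi(T)\subseteq T$ consist of the labels of the local extremum points of the occupied regions $R_i$ with $i\in I$. Then $|\Phi(T)|\le Q$. Almost surely no two sample points agree in any coordinate, and then, for $J\subseteq T$,

$$\Phi(T)=J\iff\Phi(J)=J\ \text{ and }\ Z_a\notin V(J)\text{ for all }a\in T\setminus J.\tag{8}$$

Indeed, deleting points outside $\Phi(T)$ changes no value that is read, nor the point attaining it. The same is true of adding to $J$ points that lie outside $V(J)$. In both cases, induction on the steps of the rule shows that the runs on $T$ and $J$ coincide. In particular, they give the same sets $U$, $B$ and $V$.

Now take the full sample $T_0=\{1,\dots,n\}$, and let $\Upsilon$ be the event that all its values $t_i$ exceed $\beta$. Outside $\Upsilon$, some $\tau_i\le0$, and hence $\gamma=1$. On $\Upsilon$, a sample point in $R_i$ has $w_i\ge t_i>\beta$. It therefore lies outside $B(T_0)$, whether or not $i$ was read.

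Let $N$ count the labels $a\notin\Phi(T_0)$ with $Z_a\in U(T_0)$. These points, together with those labelled by $\Phi(T_0)$, form a dominating set. Thus $\gamma\le Q+N$.

For $J\subseteq T_0$, define $f_J$ to be $0$ on $V(J)\cup B(J)$, to be $\theta$ on the rest of $U(J)$, and to be $1$ elsewhere. Then

$$\theta^N\mathbf 1_\Upsilon\le\sum_J\mathbf 1\{\Phi(J)=J\}\prod_{a\notin J}f_J(Z_a),$$

because, by (8), the term $J=\Phi(T_0)$ equals $\theta^N$ on $\Upsilon$. By (7),

$$\int f_J\,d\mu\le1-\mu(V(J)\cup B(J))+\tfrac12\mu(B(J))\le1-\tfrac12\mu(V(J)).$$

The function $f_J$ and the event $\Phi(J)=J$ depend only on $(Z_a)_{a\in J}$. Independence therefore gives

$$\mathbf E[\theta^N\mathbf 1_\Upsilon]\le\sum_Je_J,\qquad e_J:=\mathbf E\Big[\mathbf 1\{\Phi(J)=J\}\big(1-\tfrac12\mu(V(J))\big)^{n-|J|}\Big].$$

Finally, let $T$ be a uniformly random subset of $T_0$, independent of the sample. By (8), $\mathbf P(\Phi(T)=J)=2^{-|J|}e_J$. These probabilities sum to one, and $e_J=0$ for $|J|>Q$. Hence $\sum_Je_J\le2^Q$, and

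$$\mathbf E\,\theta^\gamma\le\theta+\theta^Q2^Q\le2(2\theta)^Q.$$

Jensen's inequality with $\theta=2$ gives the bound on $\mathbf E\gamma$. ∎

The dependence on $K$ and $\rho$ is optimal up to the logarithmic factor.

**Proposition 4.1.2.** *Let $p$ be an integer with $1\le p<\rho$, and let $d+1\ge Kp$. There is a $K$-mixture on $\Delta$ for which $\mathbf P(\gamma\ge Kp)\to1$ as $n\to\infty$. In particular, one may take $p=\lceil\rho\rceil-1\ge\rho/2$.*

**Proof:** Choose $t^*$ with $\beta<t^*<1/p$, and put $\tau^*=1-r(1-t^*)>0$. Take disjoint index sets $G_1,\dots,G_K$ of size $p$. Mix, with equal weights, the uniform distributions on the convex sets $\{w\in\Delta:\sum_{i\in G_l}w_i>pt^*\}$.

The largest coordinate of every sample point exceeds $t^*$, so every $\tau_i$ exceeds $\tau^*$. Hence a sample point $x$ with $w_i(x)>\max\{1/2,1-\tau^*\}$ has $\Gamma(x)=\{i\}$. For each of the $Kp$ indices in $\bigcup_lG_l$, such points have positive probability. With probability tending to one they occur for all these indices, and Proposition 3.1.1 applies. ∎

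Taking $p=1$ and $K=d+1$ also shows that, for every $r>1$, the bound $d+1$ cannot be lowered without a restriction on the distribution.

### 4.2 Running Time Analysis

**Theorem 4.2.1.** *Let $r>1$ and $0<\varepsilon\le1$. Let the non-target class be any set satisfying G1, and let the target class consist of $n$ i.i.d. points from a $K$-mixture on $\mathbb R^d$. Almost surely, Algorithm 1 returns an exact MDS $S_j$. It solves at most $m+2n$ linear programs with $m$ constraints and at most $d+1$ variables. The expected number of its other arithmetic operations is at most*

$$(m+n^{1+\varepsilon})\,d^{O(1)}\exp\!\big(O(K\rho\log^3(2K\rho/\varepsilon))\big).$$

*Moreover,*

$$\mathbf E|S_j|\le(4Kq(2)+1)\,\mathbf E\kappa+\mathbf E\kappa'=O\big(K\rho\log^2(2\rho)\,m^{\lceil d/2\rceil}\big).$$

**Proof:** G2 holds almost surely, so the output is an MDS by Theorem 3.2.1. Condition on the cell or outer simplex in which each target point falls. The points in a given Delaunay cell are then i.i.d. from a $K$-mixture on that cell. Theorem 4.1.1 gives the bound on $\mathbf E|S_j|$.

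Apart from the linear programs and the searches, the algorithm makes $(m+n\log(2n))d^{O(1)}$ operations, which is within the stated bound. It therefore suffices to bound the cost of Search A.

Fix an occupied Delaunay cell with $n'$ points. Put $k=|I^*|$ and $\theta=2K\rho/\varepsilon\ge2$. Each test costs $O(dn')$, and the number $W$ of subsets tested satisfies

$$W\le\sum_{s\le\gamma}\binom ks\le\theta^\gamma(1+1/\theta)^k\le\theta^\gamma e^{k/\theta}.\tag{9}$$

Let $\Upsilon$ be as in the proof of Theorem 4.1.1. Outside $\Upsilon$ we have $\gamma=1$, so $W\le d+2$.

To bound $k$ on $\Upsilon$, put $\Lambda_0=\ln(2\rho n)$. Call an index $i$ *heavy* if the mean of $w_i$ exceeds $\beta/(2\Lambda_0)$ under some component of the conditional mixture. There are at most $2K\rho\Lambda_0$ heavy indices. Let $Y$ count the points of the cell that have $w_i>\beta$ for some index $i$ that is not heavy. By Proposition 2.2.1, applied to each component, $Y$ is binomial with success probability at most $2\rho e^{-\Lambda_0}=1/n$. Hence $\mathbf Ee^Y\le e^{e-1}$.

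On $\Upsilon$, each $i\in I^*$ that is not heavy contributes its own point $x_{[i]}$ to $Y$. So $k\le2K\rho\Lambda_0+Y$ on $\Upsilon$, and

$$\mathbf E[e^{2k/\theta}\mathbf 1_\Upsilon]\le e^{2\varepsilon\Lambda_0}\,\mathbf Ee^Y\le e^2(2\rho n)^{2\varepsilon}.$$

Apply the Cauchy–Schwarz inequality to (9), and use Theorem 4.1.1 with $\theta^2$ in place of $\theta$:

$$\mathbf EW\le d+2+\sqrt2\,e\,(2\rho n)^\varepsilon(2\theta^2)^{Kq(\theta^2)}.$$

Since $\rho\le\theta$, we have $q(\theta^2)=O(\rho\log^2\theta)$. Thus $\mathbf EW\le d+2+n^\varepsilon\exp(O(K\rho\log^3\theta))$. Multiplying by $O(dn')$ and summing over the cells completes the proof. ∎

**Remark (finite precision).** Theorem 4.2.1 counts operations on real numbers, but polynomial expected time survives rounding. On rational input, all steps other than the searches take polynomial time by L1, and the searches see only the sets $\Gamma(x)$.

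The cell labels, local extremum points and sets $\Gamma(x)$ are determined by $n^2m^{O(d)}$ sign tests. Each test compares one target point with a hyperplane of fixed direction. This hyperplane is either fixed or moves with one other target point, at most $r$ times as fast.

Suppose that the projections of the target distribution onto unit vectors have densities at most $\sigma$. Rounding the target points to $L'$ binary places then changes a given test with probability $O(r\sigma\sqrt d\,2^{-L'})$. So for some $L'=O(d\log m+\log(2+nr\sigma))$, no test changes except on an event of probability at most $2^{-d}/n$. By the worst-case bound on Search B, this event adds only a polynomial amount to the expected cost. On this event we allow the algorithm to halt if rounding has violated G2.

## 5 Summary and Discussion

The bound (1) has two factors that grow exponentially with the dimension. The factor $m^{\lceil d/2\rceil}$ comes from constructing unoccupied cells, and it can be avoided for every data set in general position. The factor $2^d$ comes from a hitting set problem that can be arbitrary in the worst case. For log-concave mixtures with fixed $K$ and $r>1$, this factor disappears in expectation, as does the factor $d$ in the size of the prototype set. The digraph itself is unchanged, so these gains apply directly to the PE-PCD prototype sets used by the classifiers of Manukyan and Ceyhan.

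Theorem 3.3.1(b) is an unconditional equivalence. We draw no conclusion from the exponential time hypothesis or its strong form, since subexponential algorithms for 3-SAT have recently been announced (see Kundu et al., 2026).

Our bounds are theoretical, and we have not optimized the constants or run experiments. We do not know whether the factor $\log^2(2\rho)$ in Theorem 4.1.1 is necessary. The expected complexity for $r=1$, or for $r$ approaching one quickly as $d$ grows, also remains open.

## 6 Appendix

### 6.1 Proof of Proposition 4.1.1

Write $q=q(\theta)$ and $\delta=2\rho e^{-\Lambda}=1/(2\theta)$. For $w\in\Delta$, the inequality $w_i\le\tau_i$ implies $w_i<t_i$, because either $\tau_i<t_i$ or $t_i=1$. Hence, for every $I$,

$$U_I\setminus B_I\subseteq\{w:\ w_i>\beta\text{ for some }i\notin I\}.\tag{10}$$

*The rule.* Start with $I_0=\emptyset$, and perform rounds $s=1,\dots,q$ as follows. If $\nu(U_{I_{s-1}})=0$, or if $I_{s-1}$ contains every index, stop with $I=I_{s-1}$. The required inequality then holds, by (10) in the second case.

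Otherwise let $b^s$ be the mean of $\nu$ conditioned on $U_{I_{s-1}}$, and define the *loads*

$$\ell_i^s=b_i^1+\dots+b_i^s.$$

Let $i_s$ be an index outside $I_{s-1}$ of largest load, with ties going to the smallest index. Read $t_{i_s}$ and put $I_s=I_{s-1}\cup\{i_s\}$.

After round $q$, read also all entries $t_i$ with $b_i^q>\beta/(2\Lambda)$. There are at most $2\rho\Lambda<q$ of these, so the set $I$ of all indices read has at most $2q$ elements.

We may now assume that all $q$ rounds were completed. We may also assume that $t_i>\beta$ for every $i\in I$, since otherwise $U_I$ is empty.

*The loads are small.* We claim that

$$\ell_{i_s}^s\le H_q\quad(s\le q),\qquad\ell_i^q\le H_q\quad(i\notin I_q).\tag{11}$$

This is the harmonic bound of Dietz and Sleator (1987) for the game in which the fullest of several cups is repeatedly emptied, and we include the argument. Fix $s$. For $u\le s$, let $a_u$ be the average of $\ell_i^u$ over $i\in\{i_u,\dots,i_s\}$. Each $b^u$ has coordinate sum one, so $a_1\le1/s$. Among these indices $i_u$ has the largest load in round $u$, so removing it does not raise the average. Thus $a_{u+1}\le a_u+1/(s-u)$ for $u<s$, and $\ell_{i_s}^s=a_s\le H_s$. The second part of (11) follows from the choice of $i_q$.

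*An average of typical sets lies in $B_I$.* Define the convex sets

$$A_s=\{w\in U_{I_{s-1}}:\ w_i\le\beta/2+\Lambda b_i^s\text{ for all }i\},\qquad s=1,\dots,q.$$

Proposition 2.2.1, applied to $\nu$ conditioned on $U_{I_{s-1}}$, gives

$$\nu(A_s)\ge(1-\delta)\,\nu(U_{I_{s-1}})\ge(1-\delta)\,\nu(U_{I_{q-1}}).\tag{12}$$

Take $w^s\in A_s$ for each $s$, and let $\bar w=q^{-1}\sum_sw^s\in\Delta$. We check that $\bar w\in B_I$, one coordinate at a time.

If $i\notin I_q$, then (11) and (6) give

$$\bar w_i\le\beta/2+\Lambda H_q/q<\beta.$$

This satisfies the $i$th constraint of $B_I$, whether or not $i\in I$.

Now let $i=i_s$. If $t_i=1$, the constraint $\bar w_i<t_i$ is automatic. Otherwise $0<\tau_i<1$. For $u>s$ we have $w_i^u\le\tau_i$, because $i\in I_{u-1}$. For $u\le s$ we have $w_i^u-\tau_i\le(1-\tau_i)w_i^u$, because $w_i^u\le1$. Therefore, by (11) and (6),

$$\bar w_i-\tau_i\le\frac{1-\tau_i}q\sum_{u\le s}w_i^u\le(1-\tau_i)\Big(\frac\beta2+\frac{\Lambda\ell_i^s}q\Big)<\beta(1-\tau_i).$$

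By (5), this says that $\bar w_i<t_i$.

*Conclusion.* We have shown that $q^{-1}(A_1+\dots+A_q)\subseteq B_I$. By (4) and (12),

$$\nu(B_I)\ge(1-\delta)\,\nu(U_{I_{q-1}}).$$

On the other hand, every $i\notin I$ has $\beta/2+\Lambda b_i^q\le\beta$. So (10) gives $U_I\setminus B_I\subseteq U_{I_{q-1}}\setminus A_q$, and (12) gives

$$\nu(U_I\setminus B_I)\le\delta\,\nu(U_{I_{q-1}}).$$

Since $(1-\delta)/\delta=2\theta-1$, the proposition follows. ∎

## 7 Acronyms and Abbreviations

| Acronym | Meaning |
|---|---|
| **MDS** | Minimum dominating set |
| **PE-PCD** | Proportional-edge proximity catch digraph |
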